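# Gaussian Universal Features for Arbitrary Losses and Sequential Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the selection of $k$ features of a Gaussian vector for an inference task that is drawn afterwards from a rotation-invariant ensemble. The leading canonical correlation analysis (CCA) features are known to be the best linear features for Gaussian attributes under squared error. We extend this to every attribute and every loss. We then compare CCA with the nonlinear features obtained by choosing each projection after seeing the earlier ones. In dimension at least $2k+1$, CCA remains optimal for all tasks that depend on $d$ directions if and only if $d=1$, or the top $k$ canonical correlations are equal, or the remaining ones vanish. In dimension at least $2(k+d)-1$, the leading $k+d$ CCA features are always at least as good as any $k$ sequential features. We also show that rotation invariance is necessary.**

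## I. Introduction

Features are often extracted from high-dimensional data before their use is known. At that stage the designer may know neither the variable to be inferred nor how errors will be scored. The same features may later serve for regression, for classification, or for a decision with unequal costs, so their optimality should not rest on one loss function.

Huang, Wornell, and Zheng [1] formulated this problem for jointly Gaussian $X\in\mathbb R^{K_X}$ and $Y\in\mathbb R^{K_Y}$. An attribute $U$ is to be inferred from features $T\in\mathbb R^k$ in the Markov chain

$$U\leftrightarrow X\leftrightarrow Y\leftrightarrow T. \tag{1}$$

The relation between $U$ and $X$ is drawn from a rotation-invariant ensemble (RIE) after the feature map is fixed. Their Theorem 1 states that, for weakly dependent Gaussian attributes, the leading CCA features minimize the average mean-square error (MSE) among linear features.

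The weak dependence assumption was removed in [2], still for Gaussian attributes, linear features, and MSE. For finite alphabets in the local regime, Tang and Han [3] relaxed rotation invariance to a second-moment condition. Related Gaussian and linear problems have been solved for minimax MSE regret [4] and for log loss under a rate constraint [5].

Nonlinear features must be restricted in some way, since a single real number can encode all of $Y$. We consider *sequential* features, in which each projection of $Y$ is chosen as an arbitrary function of the earlier outcomes. These include all decision trees of depth $k$ with linear splits. It is classical that such adaptation does not help to estimate a linear function of a Gaussian vector when the loss depends only on the estimation error [6], [7]. That argument uses the fact that the posterior mean does not affect the risk, which fails already for classification.

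Our contributions are as follows. In Section III-A we extend [1, Theorem 1] to all attributes and losses, and from the average risk to its whole distribution. This step is a short combination of classical tools. Our main results, in Sections III-B and III-C, concern sequential features. We show that they cannot improve on CCA when the attribute depends on one direction of $X$, and that $d$ additional CCA features compensate for adaptation when it depends on $d$ directions. For $d\ge2$ we identify exactly the spectra for which adaptation can help. In Section IV we show that second-moment symmetry no longer suffices once the loss is arbitrary. Section V specializes the results to principal component analysis (PCA).

## II. Gaussian Decision Framework

Let $X$ and $Y$ have zero mean and positive definite covariances $\Lambda_X$ and $\Lambda_Y$. Put $\tilde X=\Lambda_X^{-1/2}X$ and $\tilde Y=\Lambda_Y^{-1/2}Y$. As in [1], the canonical dependence matrix and its singular value decomposition are

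$$B\triangleq\mathbb E[\tilde Y\tilde X^{\mathrm T}]=\sum_{i=1}^K\sigma_i\,\psi_i^Y(\psi_i^X)^{\mathrm T},\qquad 1\ge\sigma_1\ge\dots\ge\sigma_K\ge0,$$

where $K=\min\{K_X,K_Y\}$. We set $\sigma_i=0$ for $i>K$ and fix $1\le k\le K$.

The leading $m$ CCA features [8], denoted $T^*_m$, are the variables $(\psi_i^Y)^{\mathrm T}\tilde Y$ for $i\le\min\{m,K\}$. If $\sigma_{m+1}=0$, they determine $B^{\mathrm T}\tilde Y$ and are therefore sufficient for $X$. Throughout, $\preceq$ is the semidefinite order, $e_i$ is a standard basis vector, and $\zeta$ is a standard normal vector independent of everything else.

**Definition 1** (Task and RIE). A task of *index* $d$ consists of:

1. a matrix $\Phi\in\mathbb R^{K_X\times d}$ with orthonormal columns;
2. an arbitrary channel that generates $U$ from $Z=\Phi^{\mathrm T}\tilde X$;
3. a measurable loss $\ell(u,a)\ge0$, with actions $a$ in a countable set.

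In an RIE of index $d$, the matrix $\Phi$ is uniformly distributed and independent of the channel, the loss, and $(X,Y)$.

We fix the channel and the loss. All our optimality statements persist after averaging over them. Countability only serves to avoid measurability questions; for squared error, rational estimates give the usual risk.

Every attribute has index $K_X$. The ensembles of [1] have index $k$: by polar decomposition, their configuration matrix is distributed as $\Phi P$, with $\Phi$ uniform and independent of the $k\times k$ matrix $P$, and $P$ can be absorbed into the channel.

**Definition 2** (Sequential features). Features $T=(T_1,\dots,T_k)$ are *sequential* if $T_j=\xi_j^{\mathrm T}\tilde Y$, where the weight $\xi_j$ is a Borel function of $T_1,\dots,T_{j-1}$. They are *linear* if all the weights are constant.

We take $\xi_1,\dots,\xi_k$ orthonormal. Gram–Schmidt orthogonalization, with a redundant weight replaced by a new direction, achieves this without losing information. Randomized weights are covered by conditioning on the random seed.

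The action may depend on both $T$ and the task. We write $R(T|\Phi)$ for the infimum of the expected loss, and $R(T)=\mathbb E[R(T|\Phi)]$ for its ensemble average. For $0\preceq W\preceq I$, define

$$\varrho(\mu,W)\triangleq\inf_a\ \mathbb E_{Z\sim\mathtt N(\mu,I-W)}[\ell(U,a)],\qquad \bar\varrho(W)\triangleq\mathbb E\big[\varrho(W^{1/2}\zeta,W)\big].$$

An infimum of averages is at least the average of the infima. Hence, for $W\preceq W'\preceq I$,

$$\varrho(\mu,W)\ge\mathbb E\big[\varrho\big(\mu+(W'-W)^{1/2}\zeta,\,W'\big)\big], \tag{2}$$

and in particular $\bar\varrho(W)\ge\bar\varrho(W')$. This is the standard comparison of Gaussian experiments [9], [10].

**Lemma 1.** *For sequential features, $T\sim\mathtt N(0,I)$ is independent of $\Phi$, and $R(T|\Phi)=\mathbb E[\varrho(\mu,W)\mid\Phi]$, where*

$$c_j=\Phi^{\mathrm T}B^{\mathrm T}\xi_j,\qquad \mu=\sum_{j=1}^kT_jc_j,\qquad W=\sum_{j=1}^kc_jc_j^{\mathrm T}. \tag{3}$$

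*For linear features, $R(T|\Phi)=\bar\varrho(W)$.*

*Proof.* Suppose that, given $T_1,\dots,T_{j-1}$, the vector $\tilde Y$ is Gaussian with mean $\sum_{l<j}T_l\xi_l$ and covariance $I-\sum_{l<j}\xi_l\xi_l^{\mathrm T}$. Under this conditioning, $\xi_j$ is a fixed unit vector orthogonal to the earlier weights. Thus $T_j$ is conditionally standard normal, and conditioning on it gives the same description with one more term.

The vector $\tilde X-B^{\mathrm T}\tilde Y$ is independent of $\tilde Y$ and has covariance $I-B^{\mathrm T}B$. It follows that $Z$ given $(T,\Phi)$ is $\mathtt N(\mu,I-W)$. For linear features, $\mu$ given $\Phi$ is $\mathtt N(0,W)$. □

We repeatedly use the following fact about matrices $P,P'$ of equal size:

$$P^{\mathrm T}P=P'^{\mathrm T}P'\quad\Longrightarrow\quad P'=OP\ \text{ for some orthogonal }O. \tag{4}$$

In particular, the joint law of $\Phi^{\mathrm T}b_1,\dots,\Phi^{\mathrm T}b_k$ depends only on the inner products $b_i^{\mathrm T}b_j$. If $\phi_i^{\mathrm T}$ is the $i$th row of $\Phi$ and $m\le K$, the matrix $W$ associated with $T_m^*$ therefore has the law of

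$$W_{(m)}\triangleq\sum_{i=1}^m\sigma_i^2\,\phi_i\phi_i^{\mathrm T},\qquad\text{so that}\qquad R(T_m^*)=\mathbb E\big[\bar\varrho(W_{(m)})\big]. \tag{5}$$

## III. Universal Sequential Feature Selection

We state the results for features of $Y$ and attributes of $X$. Exchanging $X$ and $Y$ gives their counterparts for features of $X$.

### A. Optimum Linear Features, Arbitrary Losses

The Poincaré separation theorem [11, Section 4.3] says that if $\Xi$ has orthonormal columns, the $i$th largest eigenvalue of $\Xi^{\mathrm T}BB^{\mathrm T}\Xi$ is at most $\sigma_i^2$. Its use for canonical correlations is classical [12]. Together with (2), it settles the linear case.

**Theorem 1.** *For every RIE, all linear features $T\in\mathbb R^k$, and every $s$,*

$$\mathbb P\big(R(T|\Phi)\le s\big)\le\mathbb P\big(R(T_k^*|\Phi)\le s\big).$$

*In particular, $R(T_k^*)\le R(T)$.*

*Proof.* Let $\Xi=[\xi_1\ \cdots\ \xi_k]$. Rotating the weights within their span does not change $W$, so we may assume $\Xi^{\mathrm T}BB^{\mathrm T}\Xi=\operatorname{diag}(\rho_1^2,\dots,\rho_k^2)$ with $0\le\rho_i\le\sigma_i$. By (4), $W$ has the law of $\sum_i\rho_i^2\phi_i\phi_i^{\mathrm T}\preceq W_{(k)}$. The claim follows from Lemma 1 and the monotonicity of $\bar\varrho$. □

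Taking a Gaussian attribute and squared error recovers [1, Theorem 1].

### B. Optimum Sequential Features

For sequential features, $W$ depends on $T$. The designer can thus try to make $W$ large precisely when $\mu$ lies near a decision boundary, and a bound on the law of $W$ alone no longer bounds the risk. The next theorem limits what such strategies can gain.

**Theorem 2.** *Consider an RIE of index $d$. Let $m\ge k$, and let $r$ be the number of indices $i$ with $\sigma_i>\sigma_m$. Suppose that either*

*(a) $m\ge k+\min\{d,r\}$ and $K_X\ge m+r$; or*

*(b) $d=1$, $m=k$, and $K_X\ge k+r+2$.*

*Then $R(T_m^*)\le R(T)$ for all sequential features $T\in\mathbb R^k$. Since $r\le m-1$, it follows for every $B$ that*

$$R(T_k^*)\le R(T)\qquad\text{if } d=1\text{ and }K_X\ge2k+1, \tag{6}$$

$$R(T_{k+d}^*)\le R(T)\qquad\text{if } K_X\ge2(k+d)-1. \tag{7}$$

The proof uses the following lemma. Completing a conditionally Gaussian sum to a prescribed variance is a familiar martingale device, used for example in adaptive composition for differential privacy [13].

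**Lemma 2.** *Let $c_1,\dots,c_k$ be random vectors, and let $\mu$ and $W$ be the sums in (3). Let $W_*$ be a random matrix with $W\preceq W_*\preceq I$. Suppose that each $T_j$ is standard normal and independent of $(W_*,c_1,\dots,c_j,T_1,\dots,T_{j-1})$. Then*

$$\mathbb E[\varrho(\mu,W)]\ge\mathbb E[\bar\varrho(W_*)].$$

*Proof.* Put $\mu_*=\mu+(W_*-W)^{1/2}\zeta$. For $\omega\in\mathbb R^d$ and bounded measurable $f$, integrating out $\zeta$ gives

$$\mathbb E\Big[f(W_*)\,e^{\mathrm i\omega^{\mathrm T}\mu_*+\omega^{\mathrm T}W_*\omega/2}\Big]=\mathbb E\Big[f(W_*)\prod_{j=1}^ke^{\mathrm iT_j\omega^{\mathrm T}c_j+(\omega^{\mathrm T}c_j)^2/2}\Big].$$

Integrating out $T_k,\dots,T_1$ in turn replaces each factor of the product by $1$, so the right side equals $\mathbb E[f(W_*)]$. Thus $\mu_*$ given $W_*$ is $\mathtt N(0,W_*)$, and (2) completes the proof. □

It remains to construct a matrix $W_*$ that has the law (5), dominates $W$, and reveals nothing about the next outcome. To do so we bound $BB^{\mathrm T}$ by an isotropic part plus a part of rank $r$, and condition on the contribution of the latter.

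*Proof of Theorem 2.* If $\sigma_m=0$, then $T_m^*$ is sufficient and there is nothing to prove. Assume $\sigma\triangleq\sigma_m>0$, so that $m\le K$.

*Step 1: An equivalent model.* Let $D\in\mathbb R^{K_Y\times r}$ have columns $(\sigma_i^2-\sigma^2)^{1/2}\psi_i^Y$. When $r=0$, all terms involving $D$ are zero. Put

$$A=\sigma^2I+DD^{\mathrm T},\qquad J=A^{-1/2}(BB^{\mathrm T})^{1/2}.$$

Then $J^{\mathrm T}AJ=BB^{\mathrm T}$. Since $BB^{\mathrm T}\preceq A$, the spectral norm of $J$ is at most $1$.

Apply Gram–Schmidt to $J\xi_1,\dots,J\xi_k$, using a fixed rule to supply a new direction at any degenerate step. This gives orthonormal vectors $u_1,\dots,u_k$ such that $u_j$ depends only on $T_1,\dots,T_{j-1}$ and

$$J\xi_j=\sum_{l\le j}\Gamma_{jl}u_l,\qquad \Gamma_{jl}=u_l^{\mathrm T}J\xi_j.$$

The lower triangular matrix $\Gamma$ also has spectral norm at most $1$.

Let $\Phi_0$ consist of the first $r$ rows of $\Phi$, and let $g_1^{\mathrm T},\dots,g_m^{\mathrm T}$ be the next $m$ rows. These exist because $K_X\ge m+r$. For $j\le k$, define

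$$M=D\Phi_0,\qquad \nu_j=M^{\mathrm T}u_j,\qquad h_j=\nu_j+\sigma g_j,\qquad c_j'=\sum_{l\le j}\Gamma_{jl}h_l. \tag{8}$$

Then $h_l=\Phi^{\mathrm T}v_l$ for $v_l=(D^{\mathrm T}u_l,\ \sigma e_l,\ 0)\in\mathbb R^{K_X}$, and $v_i^{\mathrm T}v_l=u_i^{\mathrm T}Au_l$. Hence the vectors $\sum_l\Gamma_{jl}v_l$ have inner products

$$(J\xi_i)^{\mathrm T}A(J\xi_j)=\xi_i^{\mathrm T}BB^{\mathrm T}\xi_j,$$

which are those of the vectors $B^{\mathrm T}\xi_j$. Conditioning on $T$, which is independent of $\Phi$, and using (4), we find that $(T,c_1',\dots,c_k')$ and $(T,c_1,\dots,c_k)$ have the same law.

We may therefore form $\mu$ and $W$ from the $c_j'$ and still have $R(T)=\mathbb E[\varrho(\mu,W)]$. Since $\Gamma^{\mathrm T}\Gamma\preceq I$,

$$W\preceq\sum_{j=1}^kh_jh_j^{\mathrm T}. \tag{9}$$

*Step 2: The dominating matrix in case (a).* The matrix

$$M^{\mathrm T}M-\sum_{j\le k}\nu_j\nu_j^{\mathrm T}=M^{\mathrm T}\Big(I-\sum_{j\le k}u_ju_j^{\mathrm T}\Big)M$$

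is positive semidefinite, with rank at most $\min\{d,r\}\le m-k$. We can thus choose $\nu_{k+1},\dots,\nu_m$, as Borel functions of $(\Phi_0,T)$, such that

$$\sum_{j=1}^m\nu_j\nu_j^{\mathrm T}=M^{\mathrm T}M. \tag{10}$$

Put $h_j=\nu_j+\sigma g_j$ for all $j\le m$, and let $W_*=\sum_{j\le m}h_jh_j^{\mathrm T}$. By (9), $W\preceq W_*$.

*Step 3: The conditional laws of $W_*$.* Fix $0\le j\le k$ and condition on $(\Phi_0,g_1,\dots,g_j,T)$. Let $P$ and $G$ be the matrices with rows $\nu_l^{\mathrm T}$ and $g_l^{\mathrm T}$, respectively, for $j<l\le m$. Then

$$W_*=\sum_{l\le j}h_lh_l^{\mathrm T}+(P+\sigma G)^{\mathrm T}(P+\sigma G). \tag{11}$$

Only $G$ remains random. Its conditional law does not depend on $T$. That law is also invariant under left multiplication by orthogonal matrices, because the law of $\Phi$ is invariant under rotations of these $m-j$ rows. By (4), the conditional law of (11) depends on $P$ only through

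$$P^{\mathrm T}P=M^{\mathrm T}M-\sum_{l\le j}\nu_l\nu_l^{\mathrm T}. \tag{12}$$

Take $j\ge1$, and write $\mathcal H_j=(\Phi_0,g_1,\dots,g_j,T_1,\dots,T_{j-1})$. Both (12) and the first sum in (11) are functions of $\mathcal H_j$. Hence $W_*$ and $T_j$ are conditionally independent given $\mathcal H_j$. As $T_j$ is independent of $\mathcal H_j$, it is independent of $(W_*,\mathcal H_j)$. The vectors $c_1',\dots,c_j'$ are functions of $\mathcal H_j$, so the independence hypothesis of Lemma 2 holds.

Now take $j=0$. The range of $M$ lies in the span of $\psi_1^Y,\dots,\psi_m^Y$, so the vectors $M^{\mathrm T}\psi_l^Y$, $l\le m$, also satisfy (10). Substituting them for the $\nu_l$ leaves the law of $W_*$ unchanged. After this substitution,

$$h_l=\Phi^{\mathrm T}(D^{\mathrm T}\psi_l^Y,\ \sigma e_l,\ 0),$$

and the vectors in parentheses are orthogonal, with lengths $\sigma_1,\dots,\sigma_m$. Thus $W_*$ has the law of $W_{(m)}$. In particular, $W_*\preceq I$ almost surely. Lemma 2 and (5) now give $R(T)\ge R(T_m^*)$.

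*Step 4: Case (b).* Here $\nu_j$, $g_j$, and $h_j$ are scalars, and there are no spare terms with which to achieve (10). We enlarge the last term instead, setting

$$\nu_k^+=\Big(M^{\mathrm T}M-\sum_{j<k}\nu_j^2\Big)^{1/2}\ge|\nu_k|.$$

Condition on $(\Phi_0,g_1,\dots,g_{k-1},T)$. Then $g_k$ is one coordinate of a uniform point on a sphere in $\mathbb R^q$, where $q=K_X-r-k+1\ge3$. If this sphere has radius $\rho$, the density of $g_k$ is proportional to $(\rho^2-g^2)^{(q-3)/2}$ on $(-\rho,\rho)$. This density is even and nonincreasing in $|g|$, so $\mathbb P(|\nu+\sigma g_k|\le s)$ is nonincreasing in $|\nu|$. (This is the scalar case of Anderson's inequality [14].)

Let $F$ and $F_+$ be the conditional distribution functions of $|h_k|$ and $|\nu_k^++\sigma g_k|$. They are continuous and satisfy $F_+\le F$. Therefore $h^+\triangleq F_+^{-1}(F(|h_k|))$ has conditional distribution function $F_+$, and $h^+\ge|h_k|$ almost surely. By (9),

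$$W_*\triangleq\sum_{j<k}h_j^2+(h^+)^2\ge W.$$

The numbers $\nu_1,\dots,\nu_{k-1},\nu_k^+$ satisfy (10). For $0\le j<k$, the conditional law of $W_*$ is that of (11) with $\nu_k^+$ in place of $\nu_k$, so Step 3 applies. For $j=k$, the variable $W_*$ is a function of $\mathcal H_k$, so the required independence is immediate. Lemma 2 again gives the result. □

For the $k$-dimensional attributes of [1], the bound (7) says that when $K_X\ge4k-1$, the leading $2k$ CCA features are at least as good as any $k$ sequential features under every loss.

### C. Attributes of Index Two

We next show that the restriction to $d=1$ in (6) is needed. In the construction below, an unusually large first outcome reveals one column of $\Phi$. The designer then replaces a projection that is corrupted along this column by a weaker one that is not.

**Theorem 3.** *If $\sigma_1>\sigma_k$ and $\sigma_{k+1}>0$, there exist an RIE of index $2$ with two actions, and sequential features $T\in\mathbb R^k$, such that $R(T)<R(T_k^*)<\infty$.*

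*Proof. Step 1: Two linear schemes.* The hypotheses imply $2\le k<K$. Both schemes use $\xi_1=(\psi_1^Y+\psi_k^Y)/\sqrt2$, and $\xi_j=\psi_j^Y$ for $1<j<k$. Their last weights are

$$\xi_k^{(0)}=(\psi_1^Y-\psi_k^Y)/\sqrt2,\qquad \xi_k^{(1)}=\psi_{k+1}^Y.$$

Scheme $0$ is equivalent to $T_k^*$. Let $H_i(t)=\mathbb E[\varrho(\mu,W)\mid T_1=t]$ under scheme $i$. It suffices to find a task of finite risk for which $H_1<H_0$ on an interval. The features that follow scheme $1$ when $T_1$ lies in this interval, and scheme $0$ otherwise, then have smaller risk.

Put $\beta=\|B^{\mathrm T}\xi_1\|$ and $\theta=B^{\mathrm T}\xi_1/\beta$. The vector $\theta$ lies in the span of $\psi_1^X$ and $\psi_k^X$, and

$$\alpha\triangleq\theta^{\mathrm T}B^{\mathrm T}\xi_k^{(0)}=\frac{\sigma_1^2-\sigma_k^2}{2\beta}>0.$$

*Step 2: An auxiliary testing problem.* Let $x=(x_1,x_2)$ have the uniform law $\pi$ on $[-N,N]\times\{\pm1\}$. Under scheme $i$, let $p_i(\Phi)$ be the minimum error probability for guessing $x_2$ from the observations $c_j^{\mathrm T}x+\zeta_j$, $2\le j\le k$. This is a continuous function of $\Phi$. Let $\bar p_i$ be its mean over $\Phi=[\theta\ \ \tau]$, with $\tau$ a uniform unit vector orthogonal to $\theta$.

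For such $\Phi$, write $\tau_j=\tau^{\mathrm T}\psi_j^X$ and $S=\sum_{1<j<k}\sigma_j^2\tau_j^2$. Then $c_j=(0,\sigma_j\tau_j)$ for $1<j<k$. Under scheme $1$ we also have $c_k=(0,\sigma_{k+1}\tau_{k+1})$. With $\mathsf Q$ denoting the standard normal tail function, this gives

$$\bar p_1=\mathbb E\Big[\mathsf Q\Big(\sqrt{S+\sigma_{k+1}^2\tau_{k+1}^2}\Big)\Big]<\mathbb E\big[\mathsf Q(\sqrt S)\big].$$

Under scheme $0$ we have $c_k=(\alpha,c)$ with $|c|\le1$. Given $x_2$, the last observation is independent of the others. Because $\alpha x_1$ is uniform on an interval of length $2\alpha N$, the laws of this observation under $x_2=\pm1$ are within total variation distance $1/(\alpha N)$. Hence

$$\bar p_0\ge\mathbb E\big[\mathsf Q(\sqrt S)\big]-\frac1{2\alpha N}.$$

Fix $N$ so large that $\bar p_1<\bar p_0$.

*Step 3: The task.* For $L\ge1$, put $x^L=x+Le_1$ and $w(x)=\exp(-\sqrt L\,\beta x_1+\beta^2x_1^2/2)$. Take $U=Z$, actions $a=\pm1$, and

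$$\ell(z,a)=\int\mathbb 1_{a\ne x_2}\,w(x)\,e^{z^{\mathrm T}x^L-\|x^L\|^2/2}\,\pi(dx). \tag{13}$$

Each constant action has expected loss at most $\max w$, so all risks are finite.

Let $\gamma$ be the standard normal density. Under $Z\sim\mathtt N(\mu,I-W)$, the exponential in (13) has mean $\prod_j\gamma(T_j-c_j^{\mathrm T}x^L)/\gamma(T_j)$. Integrating over $T_2,\dots,T_k$ with the substitution $s_j=T_j-Lc_j^{\mathrm T}e_1$, we obtain

$$\gamma(t)H_i(t)=\mathbb E\int\min_a\int\mathbb 1_{a\ne x_2}\,w(x)\,\gamma(t-c_1^{\mathrm T}x^L)\prod_{j=2}^k\gamma(s_j-c_j^{\mathrm T}x)\,\pi(dx)\,ds. \tag{14}$$

By dominated convergence, $H_i$ is continuous. Note that without the factor $w(x)\gamma(t-c_1^{\mathrm T}x^L)$, the integral over $s$ would equal $p_i(\Phi)$.

*Step 4: The limit.* Take $t=\beta L+\sqrt L$, and put $\Delta=\beta L(1-\theta^{\mathrm T}\Phi e_1)\ge0$. Then

$$t-c_1^{\mathrm T}x^L=\sqrt L+\Delta-c_1^{\mathrm T}x,$$

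and therefore

$$\log\frac{w(x)\gamma(t-c_1^{\mathrm T}x^L)}{\gamma(\sqrt L+\Delta)}=\sqrt L\,(c_1^{\mathrm T}x-\beta x_1)+\Delta\,c_1^{\mathrm T}x-\frac{(c_1^{\mathrm T}x)^2-\beta^2x_1^2}{2}.$$

Since $\|c_1\|\le\beta\le1$, we have $\|c_1-\beta e_1\|^2\le2\Delta/L$. The right side above is thus at most $C(\sqrt\Delta+\Delta)$ in absolute value, where $C$ depends only on $N$.

Let $\kappa=\gamma(\sqrt L+\Delta)/\gamma(\sqrt L)=e^{-\sqrt L\Delta-\Delta^2/2}$. From (14),

$$\frac{\mathbb E[\kappa\,e^{-C(\sqrt\Delta+\Delta)}p_i(\Phi)]}{\mathbb E[\kappa]}\le\frac{\gamma(t)H_i(t)}{\gamma(\sqrt L)\,\mathbb E[\kappa]}\le\frac{\mathbb E[\kappa\,e^{C(\sqrt\Delta+\Delta)}p_i(\Phi)]}{\mathbb E[\kappa]}. \tag{15}$$

We have $\mathbb E[\kappa]\ge e^{-2}\,\mathbb P(\Delta\le L^{-1/2})$. This is the probability of a spherical cap whose radius is of order $L^{-3/4}$, so it decays only polynomially in $L$. In contrast, for fixed $\delta>0$ and large $L$, we have $\kappa\,e^{C(\sqrt\Delta+\Delta)}\le e^{-\delta\sqrt L/2}$ whenever $\Delta>\delta$. The event $\{\Delta>\delta\}$ is therefore negligible in (15).

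On $\{\Delta\le\delta\}$, the first column of $\Phi$ converges uniformly to $\theta$. Moreover, $\Delta$ depends only on this column, and given this column the second is uniform in its orthogonal complement. Letting $L\to\infty$ and then $\delta\to0$, we see that both bounds in (15) tend to $\bar p_i$.

Since $\bar p_1<\bar p_0$, we have $H_1(t)<H_0(t)$ for large $L$. By continuity, this inequality holds on an interval around $t$. □

The same example exists in the weak dependence regime. Take the Gaussian attribute $U=\epsilon Z+\sqrt{1-\epsilon^2}\,\zeta$, and replace $(z,x^L)$ by $(u,x^L/\epsilon)$ in the exponential of (13). The conditional expectation of the loss given $Z$ is unchanged.

**Corollary 1.** *Let $K_X\ge2k+1$ and $1\le d\le K_X$. The features $T_k^*$ minimize $R(T)$ among all $k$ sequential features, in every RIE of index $d$, if and only if*

$$d=1,\qquad\text{or}\qquad\sigma_1=\sigma_k,\qquad\text{or}\qquad\sigma_{k+1}=0.$$

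*Proof.* The first case is (6). The second is Theorem 2(a) with $m=k$ and $r=0$. In the third, $T_k^*$ is sufficient. In all other cases Theorem 3 applies, since a channel may ignore all but two coordinates of $Z$. □

The dimension assumption in the corollary is used only for $d=1$. For $d\ge2$, under the hypotheses of Theorem 3 and (7), the number of CCA features needed to match every sequential scheme lies between $k+1$ and $k+d$. We do not determine it in general. It equals $k+1$ when $\sigma_1>\sigma_2=\dots=\sigma_{k+1}>0$, by Theorem 2(a) with $r=1$.

## IV. Necessity of Rotation Invariance

Let $U$ be a standard normal attribute, jointly Gaussian with $X$, whose configuration $\varphi=\mathbb E[\tilde XU]$ is drawn from an arbitrary law on the unit ball. The average MSE of linear features depends only on $\mathbb E[\varphi\varphi^{\mathrm T}]$, which parallels the observation in [3]. Other losses depend on more than this matrix.

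We use Funk's theorem [15]: an even continuous function on a sphere is constant if it has the same average over every great hypersphere.

**Theorem 4.** *Fix $k<K$. The features $T_k^*$ minimize the average risk among $k$ linear features, for every $B$ and every loss, if and only if $\pm\varphi$ is spherically symmetric, where the sign is uniform and independent of $\varphi$.*

*Proof.* For weights $\Xi$, the risk depends on $\varphi$ only through $W=\|\Xi^{\mathrm T}B\varphi\|^2$, which is unaffected by the sign. Sufficiency therefore follows from Theorem 1.

For necessity, take the loss $(\mathrm{He}_n(u)-a)^2/n!$, where $\mathrm{He}_n$ is the $n$th probabilists' Hermite polynomial. For $W>0$ we have $\mathbb E[\mathrm{He}_n(U)\mid T]=W^{n/2}\mathrm{He}_n(\mu/\sqrt W)$, with $\mu=\mathbb E[U\mid T]$. The risk is therefore $1-W^n$, and this also holds for $W=0$.

Let $\mathcal E\subseteq\mathbb R^{K_X}$ have dimension $k+1$, and let $\mathcal F,\mathcal F'\subset\mathcal E$ have dimension $k$. Write $\Pi$ for orthogonal projections. Let $\iota$ be a linear isometry from $\mathcal E$ into $\mathbb R^{K_Y}$, and for $0<\eta<1$ take

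$$B=\tfrac12\,\iota\big(\Pi_{\mathcal F}+(1-\eta)(\Pi_{\mathcal E}-\Pi_{\mathcal F})\big).$$

The CCA weights span $\iota\mathcal F$. Comparing them with weights that span $\iota\mathcal F'$, and letting $\eta\to0$, gives

$$\mathbb E\|\Pi_{\mathcal F}\varphi\|^{2n}\ge\mathbb E\|\Pi_{\mathcal F'}\varphi\|^{2n}.$$

Exchanging $\mathcal F$ and $\mathcal F'$ gives equality.

Up to a positive factor depending only on $n$ and $k$, the left side is the average of $f_n(b)=\mathbb E[(b^{\mathrm T}\varphi)^{2n}]$ over the unit sphere of $\mathcal F$. By Funk's theorem, which is trivial when $k=1$, the function $f_n$ is constant on the unit sphere of $\mathcal E$. Any two unit vectors lie in some such $\mathcal E$, so $f_n$ is constant on the whole unit sphere.

The bounded symmetric variable $\pm b^{\mathrm T}\varphi$ is determined in law by its even moments. Its law is thus the same for every unit vector $b$, and the characteristic function of $\pm\varphi$ is radial. □

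For instance, if $\varphi$ is uniform on the coordinate vectors, then CCA is MSE-optimal for every $B$. It is nevertheless suboptimal for some $B$ and some other loss.

## V. Connection to PCA

When $Y$ is $X$ corrupted by white noise, the CCA features are equivalent to the principal components of $Y$ [1, Example 1]. Our results then apply to PCA.

**Example 1.** *Let $Y=X+\nu$, where $\nu\sim\mathtt N(0,\sigma_\nu^2I)$ is independent of $X$, and let $\Lambda_X$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_K$, with $K\ge2k+1$. Then $\sigma_i^2=\lambda_i/(\lambda_i+\sigma_\nu^2)$. Consider the label $U=\operatorname{sgn}(\phi^{\mathrm T}\tilde X)$, where $\phi$ is uniform on the unit sphere and is revealed after the features are extracted.*

*Two standard normal variables with correlation $\rho$ differ in sign with probability $\pi^{-1}\arccos\rho$, so $\bar\varrho(W)=\pi^{-1}\arccos\sqrt W$. By (5) and (6), every classifier based on $k$ sequential features satisfies*

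$$\mathbb P(\hat U\ne U)\ \ge\ \frac1\pi\,\mathbb E\left[\arccos\sqrt{\sum_{i=1}^k\frac{\lambda_i}{\lambda_i+\sigma_\nu^2}\,\phi_i^2}\ \right],$$

*and the leading $k$ principal components attain equality. In particular, no decision tree of depth $k$ with linear splits fixed in advance does better than PCA, even if its leaves are labeled after $\phi$ is known.*

The optimality of PCA in this example persists when the sign is replaced by any noisy function of $\phi^{\mathrm T}\tilde X$, and the error probability by any loss. By Theorem 3, it fails for some task depending on two directions whenever $\sigma_\nu>0$ and $\lambda_1>\lambda_k$.

## References

[1] S.-L. Huang, G. W. Wornell, and L. Zheng, "Gaussian universal features, canonical correlations, and common information," in *Proc. Inform. Theory Workshop (ITW)*, Guangzhou, China, Nov. 2018.

[2] S.-L. Huang, A. Makur, G. W. Wornell, and L. Zheng, "On universal features for high-dimensional learning and inference," arXiv:1911.09105, 2019.

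[3] D. Tang and G. Han, "Universal feature selection with noisy observations and weak symmetry conditions," arXiv:2605.09396, 2026.

[4] N. Uzan and N. Weinberger, "A representation-learning game for classes of prediction tasks," arXiv:2403.06971, 2024.

[5] N. Stiles and G. W. Wornell, "Optimal multitask representations under a rate constraint: An information bottleneck analysis," arXiv:2610.30493, 2026.

[6] G. W. Wasilkowski and H. Woźniakowski, "Can adaption help on the average?" *Numer. Math.*, vol. 44, pp. 169–190, 1984.

[7] J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski, *Information-Based Complexity*. Academic Press, 1988.

[8] H. Hotelling, "Relations between two sets of variates," *Biometrika*, vol. 28, pp. 321–377, 1936.

[9] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Stat.*, vol. 24, no. 2, pp. 265–272, 1953.

[10] O. H. Hansen and E. N. Torgersen, "Comparison of linear normal experiments," *Ann. Stat.*, vol. 2, no. 2, pp. 367–373, 1974.

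[11] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge University Press, 2012.

[12] C. R. Rao, "Separation theorems for singular values of matrices and their applications in multivariate analysis," *J. Multivariate Anal.*, vol. 9, pp. 362–377, 1979.

[13] A. Smith and A. Thakurta, "Fully adaptive composition for Gaussian differential privacy," arXiv:2210.17520, 2022.

[14] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, vol. 6, pp. 170–176, 1955.

[15] S. Helgason, *The Radon Transform*, 2nd ed. Birkhäuser, 1999.
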